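# The ultimate quantum advantage in classifying classical signals is set by photon number and temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog quantum reservoirs have been proposed as a route to a sensing-computational advantage for microwave signals of a few photons, including signals from hot sources. We determine how large this advantage can be for a classical signal received in a white thermal background. Let $\theta=\hbar\omega/k_BT$, and consider all binary tasks, with at most $n\ge1$ signal photons in any number of time bins, that some quantum receiver solves in one shot. Up to a constant factor, the largest number of shots needed by ideal heterodyne detection is $\exp\Theta(n\min\{\theta,\theta^3\})$. The same law holds for the best adaptive receiver without quantum memory between bins. As $n$ and $\theta$ grow, the exponent is asymptotic to the signal energy divided by $k_BT$. Once $n$ and the exponent exceed absolute constants, one ideal, untrained oscillator with a two-bin memory attains its order on suitably coded signals. We also prove that, on every classification task, heterodyne detection with $e^{\theta/2}$ times the signal power has at most twice the error probability of any quantum receiver, and that this power factor is optimal. At 6 GHz and room temperature, improving on the accuracy of heterodyne detection by one percentage point requires at least about a million signal photons.

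## Introduction

Senanian et al. [1] used an oscillator coupled to a qubit to classify microwave signals that had been synthesized at room temperature and attenuated to a few photons. They suggested that such a device, combined with a sensitive detector, could outperform any equivalent classical system on few-photon signals and on high-temperature signals. This raises a quantitative question. Given the energy of a signal and the temperature of its background, how much can quantum processing gain over detection followed by classical processing?

Several exponential separations for learning classical signals have since been proved. They use entanglement [2], squeezing [3], or a single control or memory qubit [4]. Persistent quantum memory also helps in decoding weak phase signals [5]. These works treat the signal as a c-number drive on a sensor and restrict the resources of the competitor. For travelling fields, Sabapathy and Winter [6] constructed mixtures of coherent states that hide a bit from Gaussian measurements. Advantages over local measurements are known for weak thermal light [7] and for phase-conjugate pairs [8, 9].

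In the other direction, heterodyne detection is known to be optimal or nearly so in particular settings. These include estimating a complex amplitude [10], imaging bright thermal sources [11], learning warm Gaussian states [12], and estimating small perturbations of a hot thermal state [13]. Those results do not cover general classification, where the classes may be arbitrary non-Gaussian ensembles over arbitrarily many modes. There, a small gain per mode can compound exponentially.

Here we bound the advantage over all tasks and all quantum receivers, with no dependence on the number of modes, and we construct tasks that match the bounds. To our knowledge, neither the resulting law nor the universal bound on the advantage in signal power was previously known. The two parts of the proposal in Ref. [1] have different outcomes. A few photons in a sufficiently cold background allow an arbitrarily large advantage. In a hot background of $N$ photons per mode, a fixed gain in accuracy requires of order $N^3$ signal photons, and that many suffice.

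### Setup and protocols

The incoming field has $L$ time bins, each a bosonic mode of frequency $\omega$. The number $L$ is finite but arbitrary. For $\theta=\hbar\omega/k_BT\in(0,\infty)$, put

$$
N=\frac1{e^\theta-1},\qquad \kappa=\frac1{N+1},\qquad M=\sqrt{N(N+1)} .
$$

Let $\gamma_v$ be the centered circular Gaussian law on $\mathbb C^L$ with $\mathbb E|Z_j|^2=v$. A waveform $\beta\in\mathbb C^L$ carries $\|\beta\|^2$ signal photons and arrives in the displaced thermal state

$$
\rho_\beta=\mathbb E_{Z\sim\gamma_N}\,|\beta+Z\rangle\langle\beta+Z| .
$$

A binary *task* is a pair of laws $P_+,P_-$ for $\beta$, known to every receiver. It is an *$n$-photon task* if $\|\beta\|^2\le n$ almost surely under both laws. A uniform label $s=\pm1$ is drawn once, and each *shot* delivers $\rho_\beta$ with a fresh $\beta\sim P_s$. We compare three kinds of receiver, all with unlimited classical processing.

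- A *quantum receiver* makes any joint measurement on all shots. This includes every reservoir whose only access to the signal is through the field, whatever its internal probe state or control.
- A *local receiver* measures the bins in order of arrival. Each measurement is arbitrary and may depend on all earlier outcomes. It may use unlimited squeezing and photon counting, but only classical information passes between bins.
- A *heterodyne receiver* records $\beta+Z$ with $Z\sim\gamma_{N+1}$.

Let $S_{\rm Q}\le S_{\rm loc}\le S_{\rm het}$ be the least numbers of shots with which these receivers *solve* the task, meaning that they reach error probability at most $1/3$. The largest possible advantages are

$$
A_{\rm loc}(n,\theta)=\sup S_{\rm loc},\qquad A_{\rm het}(n,\theta)=\sup S_{\rm het}.
$$

The suprema run over all $n$-photon tasks with $S_{\rm Q}=1$, and are set to $1$ if there is no such task. Grouping shots shows that every $n$-photon task with finite $S_{\rm Q}$ satisfies $S_{\rm het}\le S_{\rm Q}\,A_{\rm het}(nS_{\rm Q},\theta)$.

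Two of our constructions use a *two-bin reservoir*. This is an idealized relative of the device in Ref. [1], with a lossless oscillator and a tunable coupler to the line. It stores the first bin of each pair and mixes it with the second. The mode $a_+=(a_1+a_2)/\sqrt2$ stays in the oscillator, and $a_-=(a_1-a_2)/\sqrt2$ leaves on the line. In the *parity readout*, a qubit measures the photon-number parity of $a_+$. In the *quadrature readout*, homodyne detection measures $\operatorname{Re}a_+$ and $\operatorname{Im}a_-$. The oscillator is then reset. The same readout is used for every pair, with no feedback and no trained quantum parameter.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

## Results

### The largest possible advantage

Write $\psi(\theta)=\min\{\theta,\theta^3\}$.

**Theorem 1.** *For all $n\ge1$ and $\theta>0$,*

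$$
c\,n\psi(\theta)-C\ \le\ \ln A_{\rm loc}(n,\theta)\ \le\ \ln A_{\rm het}(n,\theta)\ \le\ C\,n\psi(\theta)+C .
$$

The upper bound compares an unrestricted quantum computer with plain heterodyne detection. The lower bound holds against every local receiver. We derive both from the more detailed statements below.

### Classification with increased signal power

Our main tool replaces any output feature of a quantum receiver by a classical feature with the same mean and no more sampling noise.

**Theorem 2.**

*(a) Let $h$ be a bounded real function of the outcome of any measurement on the $L$ bins. There is a real function $\Phi$ on $\mathbb C^L$ such that, for $Z\sim\gamma_M$ and every $\beta$,*

$$
\mathbb E\,\Phi(\beta+Z)=\mathbb E_\beta h,\qquad \mathbb E\,\Phi(\beta+Z)^2\le\mathbb E_\beta h^2 . \tag{1}
$$

*(b) Consider any finite number of classes, any priors, any waveform laws and any number of shots. If a quantum receiver has error probability $p$, then heterodyne detection achieves error probability at most $2p$ when the signal power is multiplied by $e^{\theta/2}$ and the background is unchanged.*

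*(c) Statement (b) fails for every power factor smaller than $e^{\theta/2}$.*

At 6 GHz and 300 K we have $\theta\approx9.6\times10^{-4}$, and this power factor is 0.002 dB. It is attained in radiometry, where photon counting is known to be optimal [14]. Thus, when advantage is measured by the power needed to match an error exponent, no task benefits more from quantum processing than radiometry does. The proof is in Methods.

### Classification of hot signals

At equal signal power we obtain the following bounds, proved in Appendix A.

**Theorem 3.** *Let $\theta\le1/4$, and consider any $n$-photon task.*

*(a) With $S$ shots, the optimal heterodyne error probability exceeds the optimal quantum error probability by at most $\frac13\sqrt{Sn\theta^3}$.*

*(b) For every $\varepsilon\in[\sqrt\theta,1/2]$,*

$$
S_{\rm het}\le2\left(18\,S_{\rm Q}\,e^{2n\theta^3/\varepsilon^5}\right)^{1/(1-\varepsilon)^2}.
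$$

At 6 GHz and 300 K, part (a) shows that a gain of one percentage point needs at least about $10^6$ signal photons in total. Part (b) limits what can be gained by collecting those photons a few at a time. With $\varepsilon=\sqrt\theta$, it gives $S_{\rm het}\le100\,S_{\rm Q}^{1.07}$ for every task with at most ten photons per shot.

### Classification of cold signals

At low temperature we find the exponent with its leading constant (Appendices B and C).

**Theorem 4.** *For all $n\ge1$ and $\theta>0$,*

$$
\theta\lceil\kappa n-\ln2\rceil-5n-\ln36\ \le\ \ln A_{\rm loc}\ \le\ \ln A_{\rm het}\ \le\ (\theta+4)\left\lceil n+\sqrt n\,(6+\ln n)\right\rceil .
$$

*In particular, with $E=n\hbar\omega$, both advantages equal $\exp[(1+o(1))E/k_BT]$ as $n,\theta\to\infty$.*

For a fixed integer $n\ge1$ and large $\theta$, the lower bound reads $A_{\rm loc}\ge e^{n(\theta-5)}/36$. The task behind it is to detect a tone of unknown frequency, and the quantum receiver is a photon-counting spectrometer. This task uses a number of bins exponential in $n\theta$.

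### Classification with a single-oscillator reservoir

The order of the exponent can be reached with much less hardware and much shorter signals (Appendices D and E).

**Theorem 5.** *Suppose that $n\ge11$ and $n\psi(\theta)\ge C$. There is an $n$-photon task on at most $Cn\max\{\theta^{-1},e^{\theta/2}\}$ bins that a two-bin reservoir solves in one shot, and for which*

$$
S_{\rm loc}\ge e^{c\,n\psi(\theta)} .
$$

*The reservoir uses the quadrature readout for $\theta\le100$ and the parity readout for $\theta>100$.*

The dividing value 100 is chosen for convenience. At any fixed temperature, the separation is exponential in the length of the signal. The memory separation of Kannan et al. [4], proved in the c-number model, keeps a qubit coherent throughout the signal and compares sensors of equal energy. Here coherence is needed for only two bins, and the competitor has no energy constraint.

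## Discussion

We have shown that the largest sensing-computational advantage for a classical field in thermal noise is governed by $n\min\{\theta,\theta^3\}$. Additional bandwidth, qubits or training cannot change the order of this exponent.

The relevant photon number and temperature are those at the point where the competing receivers gain access to the field. If a signal is available at room temperature, then the attenuators and refrigerator that follow are part of a quantum receiver, and Theorem 3 applies. If it is available only on a cold line, Theorems 4 and 5 allow a large advantage. The separations of Refs. [2–5] are consistent with this, because their competitors interact with the signal only through a sensor of prescribed coupling.

Our results assume a white thermal background, ideal detection, and a receiver that does not control the transmitter. The lower bounds concern specially chosen tasks, and we do not claim efficient classical decoding for those in Theorem 5. The constants in Theorem 1 are far apart. Determining the leading constant at high temperature remains open.

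## Methods

### Classical emulation of output features

*Proof of Theorem 2(a).* Write $\langle u,v\rangle=\sum_j\bar u_jv_j$, $\nu=N+\frac12$ and $e_u(y)=e^{\langle y,u\rangle-\langle u,y\rangle}$. Let $D(u)$ be the displacement operator. Then

$$
\operatorname{Tr}\rho_\beta D(u)=e_u(\beta)e^{-\nu\|u\|^2},\qquad \mathbb E\,e_u(\beta+Z)=e_u(\beta)e^{-M\|u\|^2}.
$$

To a finite sum $\phi=\sum_jc_jD(u_j)$ assign the function

$$
\Phi(y)=\sum_jc_j\,e^{-(\nu-M)\|u_j\|^2}e_{u_j}(y).
$$

This is an ordered symbol in the sense of Cahill and Glauber [15]. The assignment is linear, it sends Hermitian operators to real functions, and it satisfies $\mathbb E\Phi(\beta+Z)=\operatorname{Tr}\rho_\beta\phi$.

Put $d_j=c_je_{u_j}(\beta)e^{-\nu\|u_j\|^2}$ and $z_{kj}=\langle u_k,u_j\rangle$. The Weyl relation $D(u_k)^\dagger D(u_j)=e^{(z_{kj}-\bar z_{kj})/2}D(u_j-u_k)$ gives

$$
\begin{aligned}
\operatorname{Tr}\rho_\beta\phi^\dagger\phi&=\sum_{k,j}\bar d_kd_j\,e^{(N+1)z_{kj}+N\bar z_{kj}},\\
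\operatorname{Tr}\rho_\beta\phi\phi^\dagger&=\sum_{k,j}\bar d_kd_j\,e^{Nz_{kj}+(N+1)\bar z_{kj}},\\
\mathbb E|\Phi(\beta+Z)|^2&=\sum_{k,j}\bar d_kd_j\,e^{Mz_{kj}+M\bar z_{kj}} .
\end{aligned}
$$

Expand the exponentials. For all integers $p,q\ge0$,

$$
\sum_{k,j}\bar d_kd_j\,z_{kj}^p\bar z_{kj}^q=\Big\|\sum_jd_j\,u_j^{\otimes p}\otimes\bar u_j^{\otimes q}\Big\|^2\ge0,
$$

and the arithmetic–geometric mean inequality gives

$$
M^{p+q}\le\tfrac12\left[(N+1)^pN^q+N^p(N+1)^q\right].
$$

Hence, for Hermitian $\phi$,

$$
\mathbb E\,\Phi(\beta+Z)^2\le\operatorname{Tr}\rho_\beta\phi^2. \tag{2}
$$

Now let $\mathsf E$ be the POVM of the measurement and set $\phi=\int h\,d\mathsf E$. The operator Schwarz inequality gives $\phi^2\le\int h^2d\mathsf E$. Finite sums of displacements form an irreducible unital $*$-algebra on a separable space. By the Kaplansky density theorem, $\phi$ is therefore the strong limit of a bounded sequence of Hermitian finite sums $\phi_i$. In particular, $\operatorname{Tr}\rho_\beta(\phi_i-\phi)^2\to0$ for every $\beta$.

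By (2), the symbols of the $\phi_i$ are Cauchy in $L^2$ of every translate of $\gamma_M$. These measures are mutually absolutely continuous, so all the limits agree almost everywhere with a single function $\Phi$. This function satisfies (1). ∎

A closely related identity for overlaps of displaced thermal states, involving the same geometric mean, is used for channel capacities in Ref. [16]. What matters here is that one $\Phi$ works at every $\beta$, so that (1) can be averaged over any waveform law.

*Proof of Theorem 2(b).* Heterodyne the waveform $e^{\theta/4}\beta$ and multiply the record by $e^{-\theta/4}$. Since $(N+1)e^{-\theta/2}=M$, the result is $Y=\beta+Z$ with $Z\sim\gamma_M$.

Treat all shots as one long waveform. Let $h_j$ be the indicator that the quantum receiver answers $j$, and let $\Phi^{[j]}$ be the function given by (a). Conditioning on the label $s$ and on $\beta$, we find

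$$
\mathbb E\sum_j\big(\Phi^{[j]}(Y)-1_{s=j}\big)^2\le\mathbb E\sum_j(h_j-1_{s=j})^2=2p .
$$

Among functions of $Y$, this loss is minimized by the posterior probabilities $\pi_j(Y)$. Its minimum is $1-\mathbb E\sum_j\pi_j^2$, which is at least the optimal error probability $1-\mathbb E\max_j\pi_j$. ∎

*Proof of Theorem 2(c).* Take $L=1$, and distinguish $\beta=0$ from $\beta\sim\gamma_v$. Photon counting gives geometric laws with means $N$ and $N+v$. Heterodyne detection with power factor $G$ gives $\gamma_{N+1}$ and $\gamma_{N+1+Gv}$. As $v\to0$, the respective Chernoff exponents are

$$
\frac{v^2}{8N(N+1)}+O(v^3)\qquad\text{and}\qquad\frac{G^2v^2}{8(N+1)^2}+O(v^3).
$$

If $G<(N+1)/M=e^{\theta/2}$, the second is smaller for small $v$. The ratio of the two error probabilities then diverges with the number of shots. ∎

### Expansion in the signal amplitude

We use standard facts about Hermite expansions [17]. The density of $\beta+Z$ relative to $\gamma_M$ is

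$$
\Lambda_\beta(y)=\exp\big[(2\operatorname{Re}\langle\beta,y\rangle-\|\beta\|^2)/M\big].
$$

Its degree-$j$ Hermite component $\Lambda_\beta^{(j)}$ is homogeneous of degree $j$ under real scaling of $\beta$. In $L^2(\gamma_M)$,

$$
\big\langle\Lambda_\beta^{(j)},\Lambda_{\beta'}^{(j)}\big\rangle=\frac1{j!}\left(\frac{2\operatorname{Re}\langle\beta,\beta'\rangle}M\right)^j . \tag{3}
$$

Let $\Phi_j$ be the Hermite components of the function in Theorem 2(a). The mean feature $g(\beta)=\mathbb E_\beta h$ then has the homogeneous expansion

$$
g=\sum_jg_j,\qquad g_j(\beta)=\big\langle\Phi,\Lambda_\beta^{(j)}\big\rangle=\mathbb E\,\Phi_j(\beta+Z),\qquad\sum_j\|\Phi_j\|_2^2\le\mathbb E_0h^2, \tag{4}
$$

where $\mathbb E_0$ refers to $\beta=0$.

We need a sharper bound on the linear term. When $\beta=0$, an outcome $o$ can be generated by drawing $\alpha\sim\gamma_N$ and measuring $|\alpha\rangle$. The likelihood ratio of $o$ under a waveform $\beta$ is then

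$$
\mathbb E_0\Big[e^{(2\operatorname{Re}\langle\alpha,\beta\rangle-\|\beta\|^2)/N}\,\Big|\,o\Big]. \tag{5}
$$

Its linear part is $2\operatorname{Re}W_\beta$, where $W_\beta=\mathbb E_0[\langle\alpha,\beta\rangle\mid o]/N$. The following is a form of the Yuen–Lax bound [10].

**Lemma 6.** *Every measurement satisfies $\mathbb E_0|W_\beta|^2\le\kappa\|\beta\|^2$.*

*Proof.* Let $h$ be a bounded complex function of $o$. Put $\phi=\int h\,d\mathsf E$ and $b^\dagger=\sum_j\beta_ja_j^\dagger$. Since $\rho_0b^\dagger=e^{-\theta}b^\dagger\rho_0$,

$$
\mathbb E_0[hW_\beta]=N^{-1}\operatorname{Tr}(\phi\rho_0b^\dagger)=\kappa\operatorname{Tr}(\phi b^\dagger\rho_0).
$$

By Cauchy–Schwarz, its squared modulus is at most

$$
\kappa^2\operatorname{Tr}(\rho_0\phi\phi^\dagger)\operatorname{Tr}(\rho_0bb^\dagger)\le\kappa\|\beta\|^2\,\mathbb E_0|h|^2 .
$$

Taking the supremum over $h$ proves the claim. ∎

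### Measures of distinguishability

For a classical observation, let $\hat s$ be the posterior mean of the uniform label $s=\pm1$, and put $\Delta=\mathbb E\hat s^2$. The total variation distance and Bhattacharyya coefficient of the two outcome laws are $\mathrm{TV}=\mathbb E|\hat s|$ and $\mathrm{BC}=\mathbb E\sqrt{1-\hat s^2}$. Therefore

$$
1-\Delta\le\mathrm{BC}\le\sqrt{1-\Delta},\qquad\mathrm{TV}^2\le\Delta . \tag{6}
$$

The optimal error probability is $(1-\mathrm{TV})/2\le\mathrm{BC}/2$, and $\mathrm{BC}$ is multiplicative over independent shots.

Suppose that every local receiver has $\mathrm{TV}\le\eta$ on one shot. This bound also holds conditionally on all earlier shots. Coupling the two records shot by shot gives $\mathrm{TV}\le S\eta$ for $S$ shots, so

$$
S_{\rm loc}\ge1/(3\eta). \tag{7}
$$

### Derivation of Theorem 1

For the upper bound, use Theorem 3(b) with $\varepsilon=1/2$ when $\theta\le1/4$. When $\theta>1/4$, Theorem 4 gives $\ln A_{\rm het}\le Cn\theta\le16\,Cn\psi(\theta)$.

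For the lower bound with $\theta>100$, we have $\kappa-\ln2\ge0.3$, so Theorem 4 gives $\ln A_{\rm loc}\ge n\theta/4-\ln36$. For $\theta\le100$, apply Theorem 5 when $n\psi(\theta)$ exceeds a large constant, which also forces $n\ge11$. Otherwise use $A_{\rm loc}\ge1$. ∎

## Appendix A. Upper bounds for hot signals

### Accuracy at a fixed number of shots

Treat the $S$ shots as one waveform with $\|\beta\|^2\le Sn$. Given a heterodyne record $y$, sample classically the answer that the quantum receiver would give on the coherent state $|e^{-\theta/2}y\rangle$. Since $e^{-\theta}(N+1)=N$, this reproduces its behavior on $\rho_{e^{-\theta/2}\beta}$.

The trace distance between this state and $\rho_\beta$ is at most the total variation distance between their Gaussian mixing laws. That distance is at most

$$
\frac{(1-e^{-\theta/2})\|\beta\|}{\sqrt{\pi N}}\le\frac13\sqrt{Sn\theta^3},
$$

where we used $1/N\le1.14\,\theta$ for $\theta\le1/4$. This proves Theorem 3(a).

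### Number of shots

Consider the classical observation $Y_t=t\beta+Z$ with $Z\sim\gamma_M$, and let $\Delta(t)$ be its value of $\Delta$. Heterodyne detection is equivalent to $t=r:=e^{-\theta/4}$. Rescaling and adding noise shows that $\Delta(t)\le\Delta(r)$ for $|t|\le r$.

Apply Theorem 2(a) to the $\pm1$ answer of a successful quantum receiver on $S_{\rm Q}$ shots. This gives a function of $S_{\rm Q}$ samples of $Y_1$ with $\mathbb E[s\Phi]\ge1/3$ and $\mathbb E\Phi^2\le1$. By Cauchy–Schwarz, these samples together have $\Delta\ge1/9$. By (6), a single sample satisfies $\mathrm{BC}^{S_{\rm Q}}\le\sqrt{8/9}$, and hence

$$
\Delta(1)\ge1-\mathrm{BC}\ge\frac{1-\sqrt{8/9}}{S_{\rm Q}}\ge\frac1{18S_{\rm Q}} . \tag{8}
$$

With $S$ shots, the heterodyne error is at most $\frac12e^{-S\Delta(r)/2}$. Thus

$$
S_{\rm het}\le\lceil1/\Delta(r)\rceil\le2/\Delta(r). \tag{9}
$$

We compare $\Delta(1)$ with $\Delta(r)$ by continuing the signal amplitude to complex values. For $z\in\mathbb C$, let

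$$
k_z^\beta(y)=(\pi M)^{-L}\exp\Big[-\big(\|y\|^2-2z\operatorname{Re}\langle\beta,y\rangle+z^2\|\beta\|^2\big)/M\Big].
$$

Averaging over $(s,\beta)$, define

$$
u_z=\mathbb E[s\,k_z^\beta],\qquad v_z=\mathbb E\,k_z^\beta,\qquad F(z)=\int\frac{|u_z|^2}{v_1}.
$$

For real $t$ we have $\Delta(t)=\int u_t^2/v_t$, so $F(1)=\Delta(1)$.

Put $\lambda=2n/M=4n\sinh(\theta/2)\le2.01\,n\theta$. Cauchy–Schwarz and a Gaussian integral give

$$
F(z)\le\mathbb E\int\frac{|k_z^\beta|^2}{k_1^\beta}\le e^{\lambda|z-1|^2}. \tag{10}
$$

The function $z\mapsto u_z/\sqrt{v_1}$ is pointwise entire and locally bounded in $L^2$. It is therefore an entire $L^2$-valued function, and $F$ is its squared norm.

For real $|t|\le r$, apply Hölder's inequality with respect to $v_t\,dy$ and use $|u_t|\le v_t$:

$$
F(t)=\int\Big(\frac{u_t}{v_t}\Big)^2\frac{v_t}{v_1}\,v_t
\le\Delta(t)^{1-\varepsilon}\Big(\int v_t^{1+1/\varepsilon}v_1^{-1/\varepsilon}\Big)^{\varepsilon}.
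$$

The last integrand is jointly convex in $(v_t,v_1)$. The integral is therefore at most the average of the same integral for $(k_t^\beta,k_1^\beta)$, which is Gaussian. This yields

$$
F(t)\le\Delta(r)^{1-\varepsilon}\exp\Big[\tfrac12(1+1/\varepsilon)\lambda(1-t)^2\Big]. \tag{11}
$$

Now set

$$
d=\frac{1-r}{\cosh\varepsilon-1}\le\frac\theta{2\varepsilon^2}\le\frac12,\qquad z(\zeta)=r-d+\frac d2\left(\zeta+\zeta^{-1}\right).
$$

Then $z(e^\varepsilon)=1$. The circle $|\zeta|=1$ maps onto $[r-2d,r]\subset[-r,r]$, where $|1-z|\le d(1+\cosh\varepsilon)\le2.13\,d$. On the circle $|\zeta|=e$ we have $|1-z|\le d(\cosh1+\cosh\varepsilon)\le2.68\,d$.

Apply Hadamard's three-circle theorem, with (11) on the inner circle and (10) on the outer circle:

$$
\begin{aligned}
\ln\Delta(1)&\le(1-\varepsilon)^2\ln\Delta(r)+\lambda d^2\left[\frac{2.27(1-\varepsilon^2)}\varepsilon+7.19\,\varepsilon\right]\\
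&\le(1-\varepsilon)^2\ln\Delta(r)+\frac{2n\theta^3}{\varepsilon^5}.
\end{aligned}
$$

Combining this with (8) and (9) proves Theorem 3(b). ∎

## Appendix B. Upper bound for cold signals

Let $h=\pm1$ be the answer of a successful one-shot quantum receiver. The averages of $g(\beta)=\mathbb E_\beta h$ under $P_+$ and $P_-$ differ by at least $2/3$. Absorbing the thermal noise into the measurement, we can write $g(\beta)=\langle\beta|\phi'|\beta\rangle$ with $\|\phi'\|\le1$.

### Approximation by a polynomial

Let $J=\lceil n+\sqrt n(6+\ln n)\rceil\ge7$ and $p_k=e^{-n}n^k/k!$. For $\|\beta\|^2\le n$, append a fictitious mode and put $\tilde\beta=(\beta,\sqrt{n-\|\beta\|^2})$. Let $\chi_k$ be the $k$-photon component of $|\tilde\beta\rangle$, so that $\|\chi_k\|^2=p_k$. For real $z$,

$$
e^{n(z^2-1)}g(z\beta)=\sum_{k,l}z^{k+l}\langle\chi_k|\phi'\otimes1|\chi_l\rangle .
$$

Keep the powers of $z$ up to $2J$ and set $z=1$. By (4), the left side becomes

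$$
\tilde g(\beta)=\sum_{j\le2J}t_j\,g_j(\beta),\qquad t_j=\sum_{i\le J-j/2}p_i\in[0,1].
$$

Every discarded term on the right has $k>J$ or $l>J$. Group the terms with $k>J$ by $k$, and the remaining terms by $l$. Any sum of distinct $\chi_k$ has norm at most one, so

$$
|g(\beta)-\tilde g(\beta)|\le2\sum_{k>J}\sqrt{p_k}.
$$

With $x=n^{-1/2}$, Cauchy–Schwarz and $x\le e^x-1\le x+x^2$ give

$$
\Big(\sum_{k>J}\sqrt{p_k}\Big)^2\le\sum_kp_ke^{xk}\sum_{k>J}e^{-xk}\le\sqrt n\,e^{\sqrt n+1-xJ}\le e^{-5}<\frac1{144}.
$$

Thus $|g-\tilde g|\le1/6$, and the class averages of $\tilde g$ differ by at least $1/3$.

### Estimation from the heterodyne record

With $r=e^{-\theta/4}$, define

$$
\Psi(y)=\sum_{j\le2J}t_j\,r^{-j}\Phi_j(ry).
$$

For a heterodyne record $y$, the vector $ry$ is distributed as $r\beta+Z$ with $Z\sim\gamma_M$. By (4) and homogeneity, $\mathbb E_\beta\Psi=\tilde g(\beta)$. Orthogonality of the $\Phi_j$ gives $\mathbb E_0\Psi^2\le r^{-4J}=e^{\theta J}$.

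Gaussian hypercontractivity [17] states that a polynomial of degree $D$ satisfies $\|\cdot\|_4\le3^{D/2}\|\cdot\|_2$. The heterodyne likelihood ratio between $\beta$ and $0$ has $L^2$ norm $e^{\kappa\|\beta\|^2}\le e^J$. By Cauchy–Schwarz,

$$
\mathbb E_\beta\Psi^2\le(\mathbb E_0\Psi^4)^{1/2}e^J\le(9e)^Je^{\theta J}.
$$

Compare the sample mean of $\Psi$ with the midpoint of its two class averages. By Chebyshev's inequality, $\lceil108(9e)^Je^{\theta J}\rceil$ shots give error at most $1/3$. Since $J\ge7$, this number is at most $e^{(\theta+4)J}$. This proves the upper bound in Theorem 4. ∎

## Appendix C. Detection of a tone of unknown frequency

Let $k=\lceil\kappa n-\ln2\rceil$. If $e^{\theta k}<6$, the lower bound in Theorem 4 is trivial. Otherwise put

$$
K=\lfloor e^{\theta k}/6\rfloor\ge e^{\theta k}/12,\qquad R=\lceil100n/N\rceil,\qquad L=KR .
$$

Under $P_-$ there is no signal. Under $P_+$, the waveform is $\beta_t=\sqrt{n/L}\,e^{2\pi ift/K}$ with $f$ uniform in $\{1,\dots,K\}$. Joint detection of orthogonal waveforms is a familiar source of gain in optical communication [18].

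### The quantum receiver

Count the photons in each of the $K$ orthogonal tone modes, and answer $+$ if some count is at least $k$. A thermal mode reaches $k$ with probability $e^{-\theta k}$, so the false-alarm probability is at most $1/6$.

The state of the occupied mode is the output of a quantum-limited amplifier of gain $N+1$ acting on a coherent state of mean photon number $\kappa n$. Such an amplifier never lowers the photon number, so the count stochastically dominates a Poisson variable of mean $\kappa n$. The median of that variable is at least $\kappa n-\ln2$ [19]. The detection probability is therefore at least $1/2$, and the average error is at most $1/3$.

### Local receivers

We allow the competitor an arbitrary joint measurement on each period of $K$ bins. Restricted to one period, the tones are orthogonal vectors $b_f$ with $\|b_f\|^2=w:=n/R\le N/100$.

Fix a measurement on one period, and let $1+\xi_f$ be the likelihood ratio of its outcome under $b_f$ relative to no signal. For real coefficients $x_f$ and bounded real $h$, equation (4) gives

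$$
\mathbb E_0\Big[h\sum_fx_f\xi_f\Big]=g_1\Big(\sum_fx_fb_f\Big)+\Big\langle\Phi,\sum_fx_f\sum_{j\ge2}\Lambda^{(j)}_{b_f}\Big\rangle .
$$

By Lemma 6, the first term is at most $2\sqrt w\,\|x\|\,\|h\|_2$. By (3) and the orthogonality of the $b_f$, the function paired with $\Phi$ has squared norm

$$
\|x\|^2\big(e^{2w/M}-1-2w/M\big)\le\frac{4w^2}{M^2}\|x\|^2\le\frac w{25}\|x\|^2 .
$$

Since $\|\Phi\|_2\le\|h\|_2$, taking the supremum over $h$ yields

$$
\mathbb E_0\Big(\sum_fx_f\xi_f\Big)^2\le5w\|x\|^2. \tag{12}
$$

Let $\ell_f(i)$ be the likelihood ratio of the record after $i$ periods, and let $\bar\ell(i)=K^{-1}\sum_f\ell_f(i)$. These are martingales when there is no signal. Applying (12) conditionally on the past gives

$$
\mathbb E_0\ell_f(i)^2\le(1+5w)^i,\qquad\mathbb E_0\big(\bar\ell(i+1)-\bar\ell(i)\big)^2\le\frac{5w(1+5w)^i}K .
$$

Summing the increments gives $\mathbb E_0\bar\ell(R)^2\le1+e^{5n}/K$. This also holds conditionally on earlier shots, so the $\chi^2$ divergence after $S$ shots satisfies $1+\chi^2\le\exp(Se^{5n}/K)$.

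Solving the task requires $\chi^2\ge4\,\mathrm{TV}^2\ge4/9$. Since $\ln(13/9)>1/3$,

$$
S_{\rm loc}\ge\tfrac13Ke^{-5n}\ge e^{\theta k-5n}/36 .
$$

This completes the proof of Theorem 4. ∎

## Appendix D. Classification of coded and uncoded signals

We prove Theorem 5 for $\theta\le100$. The construction combines phase-conjugate pairs [8, 9] with random codes, which Ref. [6] used against Gaussian measurements. We need one codebook to defeat all adaptive local receivers, including those designed with knowledge of it. For this we prove a uniform version of soft covering [20].

Put

$$
\mu=\frac1{N+1/2},\qquad\delta=\mu-\kappa=\frac1{(2N+1)(N+1)},\qquad m=\Big\lceil\frac n{c_0\delta^2N^3}\Big\rceil,\qquad w=\frac nm,
$$

where $c_0\le1/16$ is a small absolute constant fixed below. Let $\mathcal X=\{1,i,-1,-i\}$. A word $x\in\mathcal X^m$ is sent in $m$ pairs of bins, with pair $j$ carrying $\sqrt{w/2}\,(x_j,\bar x_j)$. Under $P_-$ the word is uniform in $\mathcal X^m$. Under $P_+$ it is uniform in a list of

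$$
K=\big\lceil e^{n(\kappa+3\delta/4)}\big\rceil
$$

codewords, chosen below.

### The reservoir

The quadrature readout returns $y=\sqrt w\,x+Z$ with $Z\sim\gamma_{1/\mu}$ on $\mathbb C^m$. For each codeword $x'$, compute the score $\sqrt{2\mu/m}\operatorname{Re}\langle x',y\rangle$. Answer $+$ if some score exceeds $\sqrt{2n(\mu-\delta/16)}$.

The score of a transmitted codeword is normal with mean $\sqrt{2\mu n}$ and variance one. The probability of a miss is therefore at most $e^{-n\delta^2/(1024\mu)}$.

Under $P_-$, the variables $\operatorname{Re}(\bar x'_jx_j)$ are independent and have moment generating function $\cosh^2(t/2)\le e^{t^2/4}$. Each score is thus centered and sub-Gaussian with variance proxy $1+\mu w$. Since $\delta N\le1$ and $\mu N\le1$, we have $\mu^2w\le c_0\delta\le\delta/16$. The false-alarm probability is at most

$$
K\exp\Big[-\frac{n(\mu-\delta/16)}{1+\mu w}\Big]\le2e^{-n\delta/8}.
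$$

Both bounds hold for every codebook.

### Information obtained locally from one pair

Put $\sigma^2=w/N$, so that $\sigma\le\sqrt{c_0}\,\delta N\le1/4$. Fix a local measurement on one pair. Let $1+\xi_x$ be the likelihood ratio of its outcome $o$ under the symbol $x\in\mathcal X$, relative to no signal. Write $\operatorname{av}$ for the uniform average over symbols, and $\bar\xi=\operatorname{av}\xi_x$.

By (5), $1+\xi_x$ is the conditional expectation of $e^{\sqrt2\sigma G_x-\sigma^2}$, where each $G_x$ is standard normal and $\operatorname{av}G_x=0$. Jensen's inequality and the contractivity of conditional expectation give

$$
1+\bar\xi\ge e^{-\sigma^2},\qquad\|\xi_x\|_3\le C\sigma,\qquad\|\xi_x-X_x\|_2\le C\sigma^2,
$$

where

$$
X_x=\sqrt{2w}\operatorname{Re}(x\zeta_1+\bar x\zeta_2),\qquad\zeta_i=\mathbb E_0[\bar\alpha_i\mid o]/N .
$$

Because the measurement is local, $\zeta_1$ depends only on the first outcome, and $\zeta_2$ has mean zero given that outcome. The two terms of $X_x$ are therefore uncorrelated. Lemma 6, applied conditionally for the second bin, gives $\mathbb E_0|\zeta_i|^2\le\kappa$. Using $\operatorname{av}x^2=0$, we obtain

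$$
\operatorname{av}\mathbb E_0X_x^2\le2\kappa w\le2\sigma^2,\qquad\operatorname{av}\mathbb E_0(\xi_x-\bar\xi)^2\le2\kappa w+C\sigma^3 .
$$

For $0<q\le1$ and $\eta\ge-1$,

$$
(1+\eta)^{1+q}\le1+(1+q)\eta+\tfrac12q(1+q)\eta^2+q|\eta|^3 .
$$

For $\eta\ge0$ this follows from the sign of the third derivative. For $\eta<0$, the binomial terms of order at least three are nonnegative, and their sum at $\eta=-1$ is $q(1-q)/2$.

Apply this inequality to $1+\eta=\ell(x):=(1+\xi_x)/(1+\bar\xi)$, the likelihood ratio of the symbol $x$ relative to a uniform symbol. The linear term averages to zero. If $x$ is uniform and $o$ is generated from $x$, then

$$
\mathbb E\,\ell(x)^q=\mathbb E_0\big[(1+\bar\xi)\operatorname{av}\ell^{1+q}\big]\le1+q(1+q)\kappa w+Cq\sigma^3 .
$$

Since $\sigma^3\le\sqrt{c_0}\,w\delta$, we can fix $c_0$ so that the last term is at most $qw\delta/8$. Choosing $q=\delta/(8\kappa)\le1/8$ gives

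$$
\mathbb E\,\ell(x)^q\le e^{qw(\kappa+\delta/4)}. \tag{13}
$$

Now let $\ell(x)$ denote the likelihood ratio of a whole one-shot record under the word $x$, relative to $P_-$. For each fixed record it has the product form $\prod_j\ell_j(x_j)$, with positive factors, even when the receiver is adaptive. Its uniform average over words is one.

Under $P_-$, each symbol is independent of the past, so (13) can be applied to one pair after another. With $U=e^{n(\kappa+\delta/2)}$, Markov's inequality gives

$$
\Pr\nolimits_-[\ell(x)>U]\le e^{-n\delta^2/(32\kappa)}, \tag{14}
$$

where $x$ is the transmitted word.

### A codebook that defeats every local receiver

Consider all sets $H=\{x:\sum_jf_j(x_j)>t\}$, with arbitrary real functions $f_j$ and real $t$. After encoding each symbol by a unit vector in $\mathbb R^4$, these sets are cut out by halfspaces in $\mathbb R^{4m}$. Halfspaces there have VC dimension $4m+1$. By Sauer's lemma [21], the number of such sets is at most $(4^m+1)^{4m+1}<e^V$, where $V=10m^2$.

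Let $p(H)$ be the uniform measure of $H$. Draw the $K$ codewords independently and uniformly. By the Chernoff bound, the fraction of them in a given $H$ falls below

$$
p(H)-\sqrt{2p(H)V/K}
$$

with probability at most $e^{-V}$. Hence some codebook meets this lower bound for every $H$. Fix such a codebook.

For any local receiver, any record and any $u>0$, the set $\{\ell>u\}$ is one of the sets $H$, and $p(H)\le1/u$. Integrating over $0<u<U$ gives

$$
\operatorname{av}_{\rm code}\ell\ \ge\ \operatorname{av}_{\rm code}\min(\ell,U)\ \ge\ \operatorname{av}_{\mathcal X^m}\min(\ell,U)-\sqrt{8VU/K}.
$$

The left side is the likelihood ratio between the two classes. Averaging over records and using (14),

$$
\mathrm{TV}=\mathbb E_-\big(1-\operatorname{av}_{\rm code}\ell\big)_+\le e^{-n\delta^2/(32\kappa)}+9m\,e^{-n\delta/8}.
$$

For $\theta\le100$, the quantities $\kappa$, $\mu$ and $1/N$ are of order $\theta$, and $\delta$ is of order $\theta^2$. Put $\tau=n\theta^3\ge n\psi(\theta)$, which we may assume is at least one. Then $m\le Cn/\theta$, and

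$$
m\,e^{-n\delta/8}\le C\tau\theta^{-4}e^{-c\tau/\theta}\le C\tau e^{-c\tau/200}\cdot\theta^{-4}e^{-c/(2\theta)} .
$$

The last factor is bounded. Thus both the reservoir's error and the one-shot $\mathrm{TV}$ of every local receiver are at most $Ce^{-c\tau}$. Equation (7) now proves Theorem 5 for $\theta\le100$. ∎

## Appendix E. Classification by repeated parity measurements

We prove Theorem 5 for $\theta>100$. We first hide one bit in the relative phase of weak pulses, following the idea of Ref. [7]. We then share the label among many such bits.

### One block

Put $w=\sqrt N$ and $R=\lceil10/w\rceil$. A *block* encoding $z=\pm1$ consists of $R$ pairs of bins. Each pair carries $\sqrt{w/2}\,(x,zx)$ with a fresh uniform sign $x$. A block contains $Rw\le11$ signal photons.

The mode $a_+$ has amplitude $\pm\sqrt w$ if $z=1$, and amplitude zero otherwise. A displaced thermal mode of amplitude $b$ has odd parity with probability

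$$
\frac12\Big(1-\frac{e^{-2|b|^2/(2N+1)}}{2N+1}\Big).
$$

This is at least $w/2$ for $z=1$ and at most $N$ for $z=-1$. The reservoir reports $z=1$ if any parity in the block is odd. It errs with probability at most $\max\{e^{-5},11\sqrt N\}\le0.01$.

Now consider a local receiver, and take $z$ uniform. The two signs in a pair are then independent and uniform. Any measurement distinguishing the amplitudes $\pm\sqrt{w/2}$ has $\mathrm{BC}\ge e^{-w}$, the overlap of the noiseless coherent states. By (6), it has $\Delta\le2w$.

The posterior of the two signs factorizes, even when the second measurement depends on the first outcome. The posterior mean of $z$ is therefore the product of their posterior means. Conditioning on the first outcome shows that one pair has $\Delta\le4w^2$, and hence $\mathrm{BC}\ge1-4w^2$.

Given $z$, the pairs are independent. Applying the last bound conditionally to each pair, we find that a whole block has

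$$
\mathrm{BC}\ge(1-4w^2)^R\ge1-44w,\qquad\mathrm{TV}\le\sqrt{88w}\le\eta:=10N^{1/4}.
$$

### Sharing the label among blocks

Let $m=\lfloor n/11\rfloor\ge n/22$. For all $m$ above an absolute constant $m_0$, there is a binary linear code of length $m+1$ whose distance and dual distance both exceed $m/10+1$. This follows from a union bound for a random code of dimension $\lfloor(m+1)/2\rfloor$, because the binary entropy of $1/10$ is less than $1/2$.

Following Massey [22], draw a uniform codeword whose first coordinate is the label. Send its other $m$ coordinates in $m$ blocks. Nearest-codeword decoding recovers the label whenever at most $m/20$ blocks are misread. The reservoir misreads at most $0.01m$ blocks on average, so by Markov's inequality it fails with probability at most $1/5$.

For local receivers we use the reduction from noisy leakage to random probing [23]. Two laws at total variation distance at most $\eta$ can be written as $(1-\eta)Q+\eta Q_\pm$ with a common law $Q$. Apply this to each block, conditionally on the past. The record can then be generated by a simulator that is shown each block bit independently with probability $\eta$ and learns nothing else.

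By the dual distance, any set of at most $m/10$ block bits is independent of the label. Therefore

$$
\mathrm{TV}\le\Pr[\operatorname{Bin}(m,\eta)>m/10]\le2^m\eta^{m/10}\le e^{-m\theta/80},
$$

where we used $N\le2e^{-\theta}$ and $\theta>100$.

If $m\le m_0$, send the label in a single block instead. The reservoir then errs with probability at most $0.01$, and $\mathrm{TV}\le\eta\le e^{-\theta/8}\le e^{-m\theta/(8m_0)}$.

In both cases $\mathrm{TV}\le e^{-cn\theta}$, and the signal occupies at most $2mR\le Cne^{\theta/2}$ bins. Equation (7) completes the proof of Theorem 5. ∎
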